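# Binomial Moments Give the Sharp Khintchine Constants for Biased Coins at Even Orders and Orders $r\ge 7$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best constant in Khintchine's $L_r$–$L_2$ inequality is classical for fair coins. For coins of bias $p$ it has been known in general only up to a universal factor. We determine it exactly when $r$ is an even integer, when $r\ge7$, and when $r\ge5$ and $p(1-p)\le\frac16$. In these cases, and in every dimension $n$, some extremal vector consists of $k$ equal weights and $n-k$ zeros. The constant is therefore the largest $L_r$ norm of a standardized $\mathrm{Binom}(k,p)$ variable with $k\le n$. Already for $r=6$, every $k$ is the unique optimal choice for some $p$. The formula fails for $2<r<4$ when $p(1-p)=\frac16$.

We also prove a one-sided version for nonnegative weights and the test functions $(x-t)_+^r$ with $r\ge5$. It gives optimal bounds on these moments for martingales of bounded asymmetry.

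**Keywords:** Binomial Distribution · Khintchine Inequality · Sharp Constants

## 1 Introduction

### 1.1 Background and Related Work

Skorski [13] expresses even central binomial moments as polynomials in the variance and estimates their growth. His motivation is the moment method, for instance for random projections [7]. In such applications the coins carry weights, and usually only the Euclidean norm of the weights is known. This raises a question: do binomial moments control all weighted sums of biased coins with no loss in the constant?

For fair coins and $r\ge3$ they do. Eaton [4] showed that the $r$-th moment increases as the squared weights are equalized. The best dimension-free constant is the Gaussian one, by Whittle [14] and, for all $r\ge2$, by Haagerup [5]. Havrilla and Tkocz [6] extended this picture to certain other symmetric discrete laws.

For biased coins, equalizing the weights may either raise or lower a moment, and the known results give up either the exact constant or the Euclidean norm.

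- Latała's formula [9] determines the moments up to a universal factor.
- Oleszkiewicz [10] found the order of the biased Khintchine–Kahane constant using sharp hypercontractivity. See [3] for recent work on the hypercontractive constants.
- Kearns and Saul [8] give the optimal subgaussian bound on exponential moments.
- The closest work is by Pinelis [12]. He compares a weighted sum with $n$ equal weights, for all test functions $f$ such that $f$ and $f''$ are nondecreasing and convex. The weights are measured in $\ell_{2m}$, and he finds the least admissible $m$. It exceeds $1$ whenever $p<\frac12$.

To our knowledge, for $p\ne\frac12$ and $r>4$ the exact Euclidean constant has remained undetermined. The case $r=4$ is elementary. We show that the Euclidean norm can be kept, provided that the number of equal weights is allowed to vary.

### 1.2 Summary of Contributions

- **Sharp Khintchine constants** in every dimension, for even $r$, for $r\ge7$, and for $r\ge5$ when $p(1-p)\le\frac16$.
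- **A two-weight principle** that takes the place of Schur-concavity: for suitable test functions, two weights can be either merged or equalized without lowering the moment.
- **Explicit constants** at order six, and a **counterexample** for $2<r<4$.
- **Optimal moment bounds under bounded asymmetry**, two-sided for independent sums at the orders above, and one-sided for martingales at orders $r\ge5$.

### 1.3 Preliminaries

**Biased Coins.** Throughout, $0<p\le\frac12$, $q=1-p$, $\sigma^2=pq$ and $\kappa=q-p$. For absolute moments the restriction $p\le\frac12$ loses nothing. Let $B_i$ be independent $\mathrm{Bern}(p)$ variables, and put
$$\eta_i=\frac{B_i-p}{\sigma},\qquad Z_k=\frac{\eta_1+\dots+\eta_k}{\sqrt k}.$$
Thus $Z_k$ is a standardized $\mathrm{Binom}(k,p)$ variable. The Khintchine constants are
$$K_r(n,p)=\max_{a\in\mathbb R^n,\ |a|_2=1}\Big\|\sum_i a_i\eta_i\Big\|_r,\qquad K_r(p)=\sup_nK_r(n,p).$$
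We call $r>0$ *admissible for $p$* if $r$ is an even integer, or $r\ge7$, or $r\ge5$ and $\sigma^2\le\frac16$. The equality $\sigma^2=\frac16$ holds at $p=0.2113\ldots$, which lies between $\frac15$ and $\frac3{14}$.

**Test Functions.** The class $\mathcal F_p$ consists of the even $F\in C^4$ for which $F^{(4)}$ is nonnegative and convex. When $\sigma^2>\frac16$, we also require that $F\in C^6$ and that $F^{(6)}$ is convex. This class contains $|x|^r$ for every admissible $r$.

The class $\mathcal F_+$ consists of the $F\in C^4$ for which $F'''\ge0$ and $F^{(4)}$ is nonnegative, nondecreasing and convex. It contains $(x-t)_+^r$ for $r\ge5$ and $t\in\mathbb R$.

**Divided Differences.** We use the Hermite–Genocchi formula
$$f[x_0,\dots,x_j]=\frac1{j!}\,\mathbb E f^{(j)}(U_0x_0+\dots+U_jx_j),$$
where $(U_0,\dots,U_j)$ is uniform on the simplex $\{U_i\ge0,\ \sum U_i=1\}$.

### 1.4 Results

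#### The Sharp Constant

**Theorem 1 (Khintchine Inequality for Biased Coins).** *If $r$ is admissible for $p$, then for every $n$*
$$K_r(n,p)=\max_{1\le k\le n}\frac{\|\mathrm{Binom}(k,p)-kp\|_r}{\sqrt{kpq}}.$$
*In particular, $K_r(p)=\sup_k\|Z_k\|_r$.*

This is a special case of the next result.

**Theorem 2 (Flat Extremizers).** *Let $a\in\mathbb R^n$ be a unit vector. Suppose that $F\in\mathcal F_p$, or that $F\in\mathcal F_+$ and all $a_i\ge0$. Then*
$$\mathbb EF\Big(\sum_ia_i\eta_i\Big)\le\max_{1\le k\le n}\mathbb EF(Z_k).$$

The main work lies in an inequality for two coins. Its conditions (a) and (b) record the skewness of the remaining coins.

**Theorem 3 (Merge or Equalize).** *Let $f\in C^4$ and $h=f'''$. Assume that $h'$ is nonnegative and convex, and that one of the following holds:*

*(a) $\sigma^2\ge\frac16$ and $h'(x)\ge h'(-x)$ for all $x\ge0$;*

*(b) $\sigma^2\le\frac16$ and $h(x)+h(-x)\ge0$ for all $x$;*

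*(c) $h\ge0$ and $h'$ is nondecreasing.*

*Then for $a,b\ge0$ and $\rho=\sqrt{a^2+b^2}$,*
$$\mathbb Ef(a\eta_1+b\eta_2)\le\max\{\mathbb Ef(\rho Z_1),\ \mathbb Ef(\rho Z_2)\}.$$

#### Explicit Values

Put $\gamma=1/\sigma^2\ge4$. For even $r$, the variance formulas of [13] make $\mathbb EZ_k^r$ a polynomial in $1/k$ and $\gamma$. For example,
$$\mathbb EZ_k^4=3+\frac{\gamma-6}k,\qquad \mathbb EZ_k^6=15+\frac{25\gamma-130}k+\frac{\gamma^2-30\gamma+120}{k^2}.\tag{1}$$

**Corollary 1 (Order Six).** *The constant $K_6(p)$ is given by Table 1. Moreover, every integer $k\ge1$ is the unique maximizer of $\mathbb EZ_k^6$ for some $p$.*

| Range of $\gamma$ | Optimal $k$ | $K_6(p)^6$ |
|---|---|---|
| $4\le\gamma\le26/5$ | $k\to\infty$ | $15$ |
| $26/5<\gamma<6$ | finite, at least $3$ | the maximum of $\mathbb EZ_k^6$ in (1) |
| $6\le\gamma\le10$ | $2$ | $(\gamma^2+20\gamma-80)/4$ |
| $\gamma\ge10$ | $1$ | $\gamma^2-5\gamma+5$ |

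*Table 1. The sharp constant of order six.*

Some restriction on the order in Theorem 1 is necessary.

**Proposition 1 (Failure Below Order Four).** *If $\sigma^2=\frac16$ and $2<r<4$, then $K_r(p)=3^{1/2-1/r}>\sup_k\|Z_k\|_r$.*

#### Summands of Bounded Asymmetry

The following settings were studied in [12] with $\ell_{2m}$ normalization.

**Corollary 2 (Independent Sums).** *Let $X_1,\dots,X_n$ be independent and centered, with $-\alpha_i\le X_i\le\beta_i$, where $\alpha_i,\beta_i>0$ and $p/q\le\beta_i/\alpha_i\le q/p$. If $r$ is admissible for $p$, then*
$$\Big\|\sum_iX_i\Big\|_r\le\max_{k\le n}\|Z_k\|_r\cdot\Big(\sum_i\alpha_i\beta_i\Big)^{1/2},$$
*and the constant is best possible.*

In particular, the constant of Theorem 1 also serves for coins with different biases in $[p,1-p]$.

**Corollary 3 (Martingales).** *Let $M_n=X_1+\dots+X_n$ be a sum of martingale differences. Suppose that $X_i\le a_i\sqrt{q/p}$ and that the conditional variance of $X_i$ is at most $a_i^2$, for constants $a_i\ge0$ with $\sum a_i^2=1$. Then for $r\ge5$ and $t\in\mathbb R$,*
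$$\mathbb E(M_n-t)_+^r\le\max_{k\le n}\mathbb E(Z_k-t)_+^r,$$
*and this bound is attained in the class. Consequently,*
$$\Pr[M_n\ge x]\le5!\,(e/5)^5\,T(x)\le5.7\,T(x),$$
*where $T$ is the least log-concave majorant of $x\mapsto\max_{k\le n}\Pr[Z_k\ge x]$.*

### 1.5 Organization

Section 2.1 deduces Theorems 1 and 2 from Theorem 3, which is proved in Sections 2.2–2.4. Section 3 proves the remaining statements, and Section 4 lists what is left open.

## 2 Proofs

### 2.1 Proof of Theorems 1 and 2

The first lemma is the quadratic-majorant comparison used by Bentkus [2]. We include its short proof.

**Lemma 1.** *Let $a>0$, and let $X$ be centered with $X\le a\sqrt{q/p}$. Let $\varphi\in C^1$ have a convex derivative. If $\mathbb EX^2=a^2$, or if $\mathbb EX^2\le a^2$ and $\varphi$ is convex, then $\mathbb E\varphi(X)\le\mathbb E\varphi(a\eta_1)$.*

*Proof.* Let $x_0<x_1$ be the two values of $a\eta_1$. Let $\Pi$ be the quadratic that interpolates $\varphi$ at $x_0,x_0,x_1$. For $x\le x_1$,
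$$\varphi(x)-\Pi(x)=\varphi[x_0,x_0,x_1,x]\,(x-x_0)^2(x-x_1)\le0.$$
If $\varphi$ is convex, the leading coefficient of $\Pi$ is nonnegative. In either case, $\mathbb E\varphi(X)\le\mathbb E\Pi(X)\le\mathbb E\Pi(a\eta_1)=\mathbb E\varphi(a\eta_1)$. ∎

Call a bounded variable $R$ *right-skewed* if $\mathbb E\varphi(-R)\le\mathbb E\varphi(R)$ for every $\varphi\in C^1$ with convex derivative. Lemma 1 with $X=-a\eta_1$ shows that $a\eta_1$ is right-skewed for $a\ge0$. Independent sums of right-skewed variables are right-skewed, as one sees by changing one sign at a time.

**Lemma 2.** *Let $F\in\mathcal F_p$, and let $R,R'$ be independent and right-skewed. Put $f(x)=\mathbb EF(x+R)$ and $h=f'''$. Then*
$$h(x)+h(-x)\ge0\ \text{ for all }x,\qquad \mathbb EF(R-R')\le\mathbb EF(R+R').$$
*If $\sigma^2>\frac16$, then also $h'(x)\ge h'(-x)$ for $x\ge0$.*

*Proof.* Since $F$ is even, for odd $j$ we have
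$$f^{(j)}(x)+f^{(j)}(-x)=\mathbb EF^{(j)}(x+R)-\mathbb EF^{(j)}(x-R).$$
This is nonnegative whenever $F^{(j+1)}$ is convex. The case $j=3$ is the first claim. The case $j=5$, integrated from $0$, is the last claim.

By the first claim, the odd function $\varphi(x)=f(x)-f(-x)$ has $\varphi'''\ge0$. Hence $\mathbb E\varphi(R')\ge\mathbb E\varphi(-R')=-\mathbb E\varphi(R')$, which is the second claim. ∎

We now prove Theorem 2. By Lemma 2, we may assume in both cases that all weights are nonnegative.

Consider the maximizers of $\mathbb EF(\sum a_i\eta_i)$ over nonnegative unit vectors, and let $k$ be their least support size. The maximizers supported on the first $k$ coordinates form a nonempty compact set. Choose one of them that minimizes $\sum a_i^4$.

Suppose that two of its positive coordinates differ. Let $R$ be the sum of the other terms, and put $f(x)=\mathbb EF(x+R)$. Then $f^{(4)}$ is nonnegative and convex. If $F\in\mathcal F_p$, Lemma 2 gives condition (a) or (b) of Theorem 3. If $F\in\mathcal F_+$, condition (c) holds.

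By Theorem 3, either merging or equalizing the two coordinates gives another maximizer. Merging reduces the support, and equalizing reduces $\sum a_i^4$. Both contradict our choice. So the maximizer is flat, and its sum is $Z_k$.

Theorem 1 is the case $F(x)=|x|^r$. ∎

### 2.2 Reduction of Theorem 3 to a Differential Inequality

The hypotheses of Theorem 3 are invariant under positive dilations of the argument. We may therefore work with
$$g=\mathbb Ef\big(a(B_1-p)+b(B_2-p)\big).$$
Consider an arc $a>b>0$ on which $a^2+b^2$ is fixed. Put $s=a+b$ and $\delta=a-b$. The parameter $s$ increases from the merged endpoint to the equalized one, and $\frac d{ds}=\delta^{-1}(a\partial_b-b\partial_a)$.

With $G(y)=f'(y-ps)$, we have
$$\partial_ag=pq\,[\,q(G(a)-G(0))+p(G(s)-G(b))\,],$$
and the same formula holds with $a$ and $b$ exchanged. Hence
$$\frac{dg}{ds}=pq\,ab\,\big(pG[b,a,s]-qG[0,b,a]\big)=\frac{pq\,ab}2\,H,$$
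where
$$H=p\,\mathbb Eh(qs-W)-q\,\mathbb Eh(W-ps),\qquad W=aU_1+bU_2,$$
and $(U_1,U_2)$ is uniform on the triangle $U_1,U_2\ge0$, $U_1+U_2\le1$.

It suffices to find a constant $c$ such that $s\,\frac{dH}{ds}\ge cH$ along the arc. Then $H/s^c$ is nondecreasing, so $dg/ds$ can change sign only from negative to positive. The maximum of $g$ is then at an endpoint.

By dilation, it is enough to check this inequality at $s=1$. Put $V=dW/ds=(aU_2-bU_1)/\delta$. The inequality becomes $L_c[h]\ge0$, where
$$L_c[h]=\mathbb E\big[p(q-V)h'(q-W)+q(p-V)h'(W-p)-cp\,h(q-W)+cq\,h(W-p)\big].\tag{2}$$

From now on $a+b=1$, and we write
$$v=ab,\qquad \tau=b/a,\qquad \rho^2=a^2+b^2=1-2v=\tfrac12(1+\delta^2).$$
We have $\mathbb EW=\mathbb EV=\frac13$, $\mathbb EVW=\frac1{12}$ and $\mathbb EW^2=\frac{1+\rho^2}{12}$. Therefore
$$L_c[1]=c\kappa,\qquad L_c[x]=(1-c)\big(2pq-\tfrac13\big),\qquad L_0\big[\tfrac{x^2}2\big]=\kappa\big(pq-\tfrac1{12}\big),\qquad L_2\big[\tfrac{x^2}2\big]=\tfrac{\kappa\rho^2}{12}.\tag{3}$$

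As is standard in such comparisons [6, 11, 12], we decompose $h$ into truncated powers. Put
$$h_y^+(x)=\tfrac12(x+p-y)_+^2,\qquad h_y^-(x)=-\tfrac12(y-x-p)_+^2.$$
Since $h'$ is convex, there are locally finite nonnegative measures $\nu_\pm$ on $[0,\infty)$ such that
$$h(x)=h(0)+h'(0)x+\lambda\frac{x^2}2+\int h^+_{p+t}(x)\,d\nu_+(t)+\int h^-_{p-t}(x)\,d\nu_-(t),\tag{4}$$
where $\lambda$ is the right derivative of $h'$ at $0$.

Define
$$\ell(y)=\mathbb E(y-W)_+,\qquad \ell_V(y)=\mathbb EV(y-W)_+,\qquad \ell_2(y)=\mathbb E(y-W)_+^2.$$
Define $m,m_V,m_2$ in the same way with $(W-y)_+$. Then (2) gives
$$L_c[h_y^+]=p\big(q\ell-\ell_V-\tfrac c2\ell_2\big)(1-y)+q\big(pm-m_V+\tfrac c2m_2\big)(y),\tag{5}$$
$$L_c[h_y^-]=p\big(qm-m_V+\tfrac c2m_2\big)(1-y)+q\big(p\ell-\ell_V-\tfrac c2\ell_2\big)(y).\tag{6}$$
The first expression vanishes for $y\ge1$, and the second for $y\le0$.

### 2.3 Estimates for the Triangular Law

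The density of $W$ is $2w/v$ on $[0,b]$ and $2(a-w)/(a\delta)$ on $[b,a]$.

Given $W=w$, the point $(U_1,U_2)$ is uniform on a chord of the triangle. Evaluating $V$ at the midpoint of that chord shows that $\mathbb E[V\mid W=w]$ is piecewise linear, with values $0$, $\frac1{2a}$, $-\frac b\delta$ at $w=0,b,a$.

Integrating, we find for $0\le y\le b$, with $z=y/v\le2$,
$$\ell=\frac{y^2z}3,\qquad \ell_V=\frac{y^2z^2}{12},\qquad \ell_2=\frac{y^3z}6.\tag{7}$$
For $b\le y\le a$, write $y=a-u\delta$, so that $1-2y=\delta(2u-1)$. Then
$$m=\frac{\delta(1-\tau)u^3}3,\qquad m_V=\frac\delta{12}\big[(1+2\tau-\tau^2)u^4-4\tau u^3\big],\qquad m_2=\frac{\delta^2(1-\tau)u^4}6.\tag{8}$$
For $y\ge a$ we have $m=m_V=m_2=0$. Finally, for all $y$,
$$\ell-m=y-\frac13,\qquad \ell_V-m_V=\frac y3-\frac1{12},\qquad \ell_2+m_2=y^2-\frac{2y}3+\frac{1+\rho^2}{12}.\tag{9}$$

**Lemma 3.** *For $0\le y\le1$:*

*(i) $\ell_V(y)\le\frac12\ell(y)$;*

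*(ii) $m_V(y)\le\frac14(1-y)\,m(y)$;*

*(iii) $\ell(y)\le\min\{y^2,\frac{y^3}{3v}\}$ and $\ell_2(y)\le\min\{\frac{2y^3}3,\frac{y^4}{6v}\}$.*

*Proof.* (i) For $y\le b$, use (7) and $z\le2$. In general, (9) gives
$$\tfrac12\ell-\ell_V=\tfrac1{12}(2y-1)+\tfrac12m-m_V.$$
This is nonnegative for $y\ge a$. On $[b,a]$ it equals
$$\tfrac\delta{12}\big[(1-u)^3(1+u)+2\tau u^3(1-u)+\tau^2u^4\big]\ge0.$$

(ii) For $y\le b$,
$$3(1-y)m-12m_V=y^2\big[3+(1-y)z-z^2\big]\ge y^2(2-z)\big(z+\tfrac32\big)\ge0.$$
On $[b,a]$ the same quantity equals
$$\delta u^3\big[(1-y)(1-\tau)+4\tau-(1+2\tau-\tau^2)u\big].$$
The bracket is affine in $u$. It is nonnegative at $u=0$, and also at $u=1$ by the case $y=b$. For $y\ge a$ both sides of (ii) vanish.

(iii) It suffices to integrate the bound $\Pr[W\le w]\le\min\{2w,w^2/v\}$. The density is at most $2w/v$, which gives the second term. It also gives the first term when $w\le b$. For $w=a-u\delta\in[b,a]$,
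$$\Pr[W>w]=\delta u^2/a\ge\delta(2u-1)=1-2w.$$
For $w\ge a$ we have $2w\ge1$. ∎

By (ii), the first term of (6) is nonnegative. Applying (i) to the second term gives, for $c\ge0$ and $y\le1$,
$$L_c[h_y^-]\ge-\tfrac q2\big(\kappa\,\ell(y)+c\,\ell_2(y)\big).\tag{10}$$

Next, let $\Lambda_p(y)$ be the right side of (5) with $c=2$. It is a quadratic polynomial in $p$ with leading coefficient $-N(y)$, where
$$N(y)=\ell(1-y)+m(y)\ge(1-2y)_+$$
by Jensen's inequality. Interpolating at $p=0$ and $p=\frac14$, we get
$$\Lambda_p=(1-4p)\Lambda_0+4p\,\Lambda_{1/4}+p\big(\tfrac14-p\big)N.\tag{11}$$

**Lemma 4.** *For $0\le y\le1$,*
$$\Lambda_0(y)\ge\frac{\rho^2}{24}(1-2y)_+^2,\qquad \Lambda_{1/4}(y)\ge\frac{\rho^2}{16}(1-2y)_+^2.$$

*Proof.* We have $\Lambda_0=m_2-m_V$. Equations (5) and (9) give
$$4\Lambda_{1/4}(y)=\big(y-\tfrac14\big)\big(\tfrac23-y\big)-\tfrac{\rho^2}{12}+\tfrac34\big(m(y)+m(1-y)\big)+\Lambda_0(1-y)+3\Lambda_0(y).\tag{12}$$

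*The range $y\ge a$.* Here $\Lambda_0=0$. Put $y'=1-y\le b$ and $z'=y'/v\le2$. By (5) and (7),
$$48\Lambda_{1/4}(y)=y'^2z'(3-z'-2y')\ge0.$$

*The range $y\le b$, first inequality.* By continuity we may take $y>0$. Note that $y(1-y)\le v\le\frac14$. By (7) and (9),
$$24\Lambda_0-\rho^2(1-2y)^2=24y^2-8y+(1-2v)(1+4y-4y^2)-2y^4\Big(\frac1{v^2}+\frac2v\Big).$$
For fixed $y$ this is concave in $v$, so it suffices to check the two extreme values of $v$.

At $v=\frac14$ it equals
$$(1-2y)\Big[24y\big(y-\tfrac18\big)^2+\big(18y^2-\tfrac{43}8y+\tfrac12\big)\Big].$$
This is nonnegative, since the last quadratic has negative discriminant.

The value $v=y(1-y)$ corresponds to $b=y$. There we use (8) with $u=1$, together with $\delta=\frac{1-\tau}{1+\tau}$ and $\rho^2\le1$:
$$24\Lambda_0(b)-\rho^2\delta^2\ge24\Lambda_0(b)-\delta^2=\frac{\delta\,(1-5\tau+10\tau^2+2\tau^3)}{1+\tau}\ge0.$$

*The range $y\le b$, second inequality.* By (7), (9) and (12),
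$$48\Lambda_{1/4}=1+2\rho^2-10y+24y^2-3y^2z(z+2y-1).$$
Since $0\le z\le\frac1{1-y}\le1+2y$, we have $z(z+2y-1)\le4y(1+2y)$. Thus
$$48\Lambda_{1/4}-3\rho^2(1-2y)^2\ge1+2\rho^2-10y+24y^2-12y^3-24y^4-3\rho^2(1-2y)^2.$$
The right side is affine in $\rho^2\in[\frac12,1]$. Its values at $\rho^2=\frac12$ and $\rho^2=1$ are
$$(1-2y)\big(\tfrac12-3y+12y^2+12y^3\big)\qquad\text{and}\qquad 2y+12y^2(1-2y)(1+y).$$
Both are nonnegative on $[0,\frac12]$.

*The range $b\le y\le a$.* Put $\bar u=1-u$, so that $1-y=a-\bar u\delta$. By (8),
$$\Lambda_0(y)=\Lambda_0(b)\,u^4+\tfrac13\delta\tau\,u^3\bar u.$$
Equation (12) now reads
$$4\Lambda_{1/4}(y)=-\tfrac\delta{24}(\bar u-u)-\tfrac{\delta^2}4(\bar u-u)^2-\tfrac{\delta^2}{24}+\tfrac{\delta(1-\tau)}4(u^3+\bar u^3)+\Lambda_0(1-y)+3\Lambda_0(y).$$
Using $u+\bar u=1$ to make this homogeneous of degree four, we obtain
$$\Lambda_{1/4}(y)=\Lambda_{1/4}(a)\,\bar u^4+\Lambda_{1/4}(b)\,u^4+\frac{\delta u\bar u}{48}\Big[(2-2\delta+\tau)\bar u^2+3\delta u\bar u+(4-2\delta+9\tau)u^2\Big].$$
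All terms are nonnegative. So each of $\Lambda_0(y)$ and $\Lambda_{1/4}(y)$ is at least $u^4$ times its value at $b$. The bounds at $b$ then give the bounds at $y$, because $(1-2y)_+=\delta(2u-1)_+\le(1-2b)u^2$. ∎

### 2.4 Proof of Theorem 3

In each case we show that $L_c[h]\ge0$, for a constant $c$ that does not depend on $a$ and $b$.

**Case (a).** Take $c=0$. Since $p\ge\frac15$, Lemma 3(ii) gives $m_V(y)\le\frac q4m(y)\le p\,m(y)$ for $y\ge p$. By (5), Lemma 3(i) and (10), for $t\ge0$ we have
$$L_0[h^+_{p+t}]\ge\frac{\kappa p}2\,\ell(q-t),\qquad L_0[h^-_{p-t}]\ge-\frac{\kappa q}2\,\ell(p-t).$$
Put $\psi_\pm(x)=\int(x-t)_+\,d\nu_\pm(t)$. We have $L_0[1]=0$, $L_0[x]\ge0$ and $h'(0)\ge0$. So (3) and (4) give
$$L_0[h]\ge\lambda\kappa\big(pq-\tfrac1{12}\big)+\frac\kappa2\,\mathbb E\big[p\,\psi_+(q-W)-q\,\psi_-(p-W)\big].$$

The hypothesis $h'(x)\ge h'(-x)$ says that $\psi_-(x)\le\psi_+(x)+2\lambda x_+$. Together with the convexity of $h'$, it also gives $\lambda\ge0$.

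The function $\psi_+$ is convex, nondecreasing and zero at $0$, so
$$q\,\psi_+(p-W)\le q\,\psi_+\big(\tfrac pq(q-W)\big)\le p\,\psi_+(q-W).$$
Combining these facts with $\ell(p)\le p^2$, we get
$$L_0[h]\ge\lambda\kappa\big(pq-\tfrac1{12}-q\,\ell(p)\big)\ge\lambda\kappa\big(pq^2-\tfrac1{12}\big)\ge0.$$
The last step uses $pq\ge\frac16$ and $q\ge\frac12$.

**Case (b).** Take $c=2$. Here $p\le\frac3{14}$ and $\kappa^2\ge\frac13$. By hypothesis, the functional
$$J[h]=\frac{\rho^2}{3\kappa}\Big(h\big(\tfrac\kappa2\big)+h\big(-\tfrac\kappa2\big)\Big)$$
is nonnegative. We prove that $L_2[h]\ge J[h]$, treating the terms of (4) separately.

By (3), $L_2[1]\ge J[1]$, $L_2[x]\ge0=J[x]$ and $L_2[x^2/2]=J[x^2/2]$. Since $h(0)\ge0$ and $h'(0)\ge0$, this settles the polynomial part, whatever the sign of $\lambda$.

For $t\ge0$ we have $J[h^+_{p+t}]=D(t)$ and $J[h^-_{p-t}]=-D(t)$, where
$$D(t)=\frac{\rho^2(\kappa-2t)_+^2}{24\kappa}.$$

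*The terms $h^+_{p+t}$.* For $t\ge q$ both functionals vanish. Otherwise put $y=p+t$. Then $1-2y=\kappa-2t\le\kappa$, so $N(y)\ge\rho^2(\kappa-2t)_+^2/\kappa$. By (11) and Lemma 4,
$$L_2[h^+_{p+t}]\ge\rho^2(\kappa-2t)_+^2\Big[\frac{1-4p}{24}+\frac p4+\frac{p(1-4p)}{4\kappa}\Big]=(1+6p-28p^2)\,D(t).$$
This is at least $D(t)$, because $p\le\frac3{14}$.

*The terms $h^-_{p-t}$.* For $t\ge p$ we have $L_2[h^-_{p-t}]=0\ge-D(t)$. Otherwise put $y=p-t$. Since $\kappa\ge2p$, we have $\kappa-2t\ge\kappa y/p$. By (10), it therefore suffices to show
$$\frac q2\big(\kappa\,\ell(y)+2\ell_2(y)\big)\le\frac{\rho^2\kappa\,y^2}{24p^2}.\tag{13}$$
We use Lemma 3(iii) and $\kappa\ge\frac47$.

- If $v\le\frac16$, then $\rho^2\ge\frac23$ and the left side is at most $q(3-2p)y^2/6$. So we need $6p^2q(3-2p)\le\kappa$. This polynomial increases on $[0,\frac3{14}]$, and its value at $\frac3{14}$ is $\frac{2673}{4802}<\frac47$.
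- If $v\ge\frac16$, the left side is at most $qy^3(\kappa+y)\le py^2$. Since $\rho^2\ge\frac12$, we need $48p^3\le\kappa$. This holds because $48(\frac3{14})^3<\frac12$.

This proves (13), and hence $L_2[h]\ge J[h]\ge0$.

**Case (c).** The functional $L_c$ involves $h$ only on $[-p,q]$. On this interval, $h$ is a nonnegative mixture of the functions $1$, $x+p$ and $h_y^+$ with $0\le y\le1$.

If $p\le\frac14$, take $c=2$. Then $L_2[1]=2\kappa$ and $L_2[x+p]=\frac13-2p^2$ are positive. Also $L_2[h_y^+]\ge0$, by (11) and Lemma 4.

If $p>\frac14$, take $c=0$. Then $L_0[1]=0$ and $L_0[x+p]=2pq-\frac13>0$. Also $L_0[h_y^+]\ge0$, by (5) and Lemma 3(i)–(ii). ∎

## 3 Applications

### 3.1 Proof of Corollary 1

Write (1) as $\mathbb EZ_k^6=15+A/k+B/k^2$, where $A=25\gamma-130$ and $B=\gamma^2-30\gamma+120$.

For $4\le\gamma\le\frac{26}5$, both $A$ and $A+B=\gamma^2-5\gamma-10$ are nonpositive. Hence the supremum is $15$.

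For $\gamma\ge15+\sqrt{105}$, both $A$ and $B$ are nonnegative. Hence $k=1$ is optimal.

In between, $A>0>B$. The moment is then strictly concave in $1/k$, with its vertex at $k=-2B/A$. This quantity is continuous in $\gamma$ and tends to $\infty$ and $0$ at the two ends of the range. It therefore takes every positive integer value, which proves the last claim of the corollary.

Finally, $\mathbb EZ_1^6-\mathbb EZ_2^6$ has the sign of $2A+3B=(\gamma-10)(3\gamma-10)$. Likewise, $\mathbb EZ_2^6-\mathbb EZ_3^6$ has the sign of $6A+5B=5(\gamma^2-36)$. Table 1 follows from concavity and Theorem 1. ∎

### 3.2 Proof of Proposition 1

When $\sigma^2=\frac16$ we have $\mathbb E\eta_1^4=3$. So $\mathbb EX^4=3$ for every sum $X=\sum a_i\eta_i$ with $|a|_2=1$. Hölder's inequality gives
$$\mathbb E|X|^r\le3^{(r-2)/2},$$
with equality exactly when $|X|$ takes only one nonzero value.

Equality holds for $X=(\eta_1-\eta_2)/\sqrt2$. It fails for each $Z_k$, whose two extreme values have different nonzero moduli. It also fails for the Gaussian limit of $Z_k$. The $r$-th moments converge to the Gaussian one, so their supremum is strictly below $3^{(r-2)/2}$. ∎

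### 3.3 Proof of Corollary 2

By convexity, we may replace each $X_i$ with the centered variable supported on $\{-\alpha_i,\beta_i\}$. This variable has the law of $\pm\sqrt{\alpha_i\beta_i}\,\zeta_{\theta_i}$, where $1\le\theta_i\le\sqrt{q/p}$ and $\zeta_\theta$ is the standardized coin with values $\theta$ and $-1/\theta$. Each $\zeta_{\theta_i}$ is right-skewed, so by Lemma 2 we may take all signs positive.

We claim that the moment is nondecreasing in each $\theta_i$. Let $R$ be the sum of the other terms, and put $f(x)=\mathbb E|\sqrt{\alpha_i\beta_i}\,x+R|^r$ and $h=f'''$. Then $\mathbb Ef(\zeta_\theta)=f(0)+f[-1/\theta,0,\theta]$. Its derivative in $\theta$ is $A+B/\theta^2$, where
$$A=f[\theta,\theta,-1/\theta,0],\qquad B=f[-1/\theta,-1/\theta,\theta,0].$$

Since $h$ is nondecreasing, $A\ge B$. Now apply the Hermite–Genocchi formula to $A$ and $B$ with the same simplex variables. The two arguments of $h$ have a nonnegative sum, because $\theta\ge1$. By Lemma 2 and the monotonicity of $h$, it follows that $A+B\ge0$. Thus $A\ge|B|$, which proves the claim.

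Raise every $\theta_i$ to $\sqrt{q/p}$ and apply Theorem 1. The constant is optimal, as the variables $X_i=a_i\eta_i$ with $a_i>0$ show. ∎

### 3.4 Proof of Corollary 3

Take the $\eta_i$ independent of the martingale. For $i=n,\dots,1$, apply Lemma 1 conditionally on the past to replace $X_i$ with $a_i\eta_i$. At each step the test function is an average of translates of $x_+^r$, so it is convex and has a convex derivative. Theorem 2 then gives the moment bound. Flat sums of coins attain it.

The passage to tails is a device of Pinelis; see [11, Theorem 1.2 and Remark 1.3]. The case $T(x)=1$ is trivial. If $T(x)=0$, then $x>\sqrt{nq/p}\ge M_n$.

In the remaining case, $\log T$ is concave, nonincreasing and piecewise linear on the set where it is finite. So there is $\mu>0$ with $T(w)\le T(x)e^{-\mu(w-x)}$ for all $w$. Taking $t=x-5/\mu$ gives
$$\Pr[M_n\ge x]\le\frac{\max_k\mathbb E(Z_k-t)_+^5}{(x-t)^5}\le\frac1{(x-t)^5}\int_t^\infty5(w-t)^4\,T(w)\,dw\le5!\Big(\frac e5\Big)^5T(x).\qquad∎$$

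## 4 Conclusion

At admissible orders, the worst weighted sum of biased coins is a binomial. The Khintchine constant thus reduces to an optimization over a single integer, and at even orders the variance formulas of [13] make it explicit.

For $p\ne\frac12$, we do not know whether $K_r(p)=\sup_k\|Z_k\|_r$ holds in two remaining ranges above order four: $4<r<5$, and $5\le r<7$ with $r\ne6$ and $\sigma^2>\frac16$. For $2<r<4$, Proposition 1 shows that a general answer must allow weights of opposite signs.
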